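\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Short Proofs for Adaptive Selective Sampling with Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the label-efficient forecaster of Castro, Hellstr\"om and van Erven, which predicts binary outcomes from expert advice and requests labels mainly when the experts disagree.
We give short, self-contained proofs of both halves of its best-of-both-worlds guarantee, with no loss in the constants.
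The regret bound is obtained by summing a one-round identity.
For the label complexity, we dominate the sampling probability by a small power of the weight ratios, whose expectation decays geometrically.
This needs no tail inequality, and it removes a logarithmic factor in the horizon.
Finally, we show by example that the bound on regret to the best expert in hindsight must be read as a statement about oblivious environments.
\end{abstract}

\section{Introduction}

This paper concerns prediction with expert advice when labels have to be paid for.
A forecaster that sees all $n$ labels and puts exponential weights on $N$ experts, with learning rate $\eta$, has expected regret at most $(\ln N)/\eta+n\eta/8$ \citep{LW94,CL06}.
Label-efficient prediction asks what can be achieved with fewer labels \citep{HP97,CLS05}.
On the hardest sequences, regret of order $\sqrt n$ requires a constant fraction of them, but one may hope to save labels on easier sequences.

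\citet{CHE23} proved that such savings need not cost anything in the regret bound.
Their main theorem (Theorem~2 there) gives a function $q^*$ of the weighted vote such that sampling with probability at least $q^*$ preserves the bound $(\ln N)/\eta+n\eta/8$.
Its companion (Theorem~3 there) shows that an explicit rule of this kind requests roughly $1/(\eta\Delta^2)+\eta n$ labels when one expert leads the others by $\Delta$ in expectation.

Our contribution is a simpler proof of both theorems, in the general forms given in the appendices of that paper, and of the bound on $q^*$ that links them.
There are three simplifications.
\begin{itemize}
\item The original regret proof is an induction on the horizon, over all initial weight vectors, which branches on the first query and on the first label.
We compute the change in the logarithm of one normalized weight, and sum over the rounds.
\item The explicit rule was originally justified by a third-order Taylor expansion, an estimate of a cubic, and the solution of a quadratic equation.
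We observe that it is exactly the value at which Bernstein's moment bound equals $\eta/8$.
\item The original label complexity proof imports an anytime version of Freedman's inequality, takes a union bound, and inverts the deviation bound in a separate lemma.
We bound the sampling probability pointwise by a quantity whose expectation is controlled by $e^{-x}\le 1-x+x^2$.
All three steps disappear, and the resulting bound is sharper.
\end{itemize}
These proofs use only calculus and conditional expectation.

We close the introduction with related work and the origin of our tools.
The logarithmic potential is the textbook device for exponential weights \citep[Thm.~2.2]{CL06}, and \citet{CLS05} use it with importance-weighted losses.
The one-round error term is the expected mixability gap, in the terminology of \citet{dREGK14}; the same expression arises in the induction step of \citet{CHE23}.
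The closest other work is that of \citet{Karimi21}, who study a variance-based sampling rule with a decreasing learning rate.
They bound its regret through the mixability gap, with a larger constant.
They bound its label complexity through its regret, by a short argument that does not yield the theorem considered here (see Section~\ref{sec:labels}), and they use a Freedman-type inequality to show that the best expert is identified.
For full information, \citet{MG19} study the concentration of exponential weights under a gap, also through high-probability bounds on the losses.
Our supermartingale is of the standard kind that underlies the inequality of \citet{Freedman75}.
The saving comes from noticing that it bounds the sampling probability directly.
Lastly, our two lemmas reprove the classical moment bounds of Hoeffding and Bernstein for a Bernoulli variable \citep[Ch.~2]{BLM13}.

\section{Setting}

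In round $t\in[n]=\{1,\dots,n\}$, the environment selects an outcome $y_t\in\{0,1\}$ and advice $f_{i,t}\in\{0,1\}$ for each expert $i\in[N]$.
The forecaster sees the advice and predicts $\hat y_t\in\{0,1\}$.
It then chooses $Z_t\in\{0,1\}$, and learns $y_t$ only if $Z_t=1$.
With $\ell_{i,t}=\ind{f_{i,t}\ne y_t}$, the cumulative losses, the regret and the label complexity are
\[
L_n=\sum_{t=1}^n\ind{\hat y_t\ne y_t},\qquad
L_{i,n}=\sum_{t=1}^n\ell_{i,t},\qquad
R_n=L_n-\min_{i\in[N]}L_{i,n},\qquad
S_n=\sum_{t=1}^n Z_t .
\]
The environment may randomize, and may react to everything that happened in earlier rounds.
We call it \emph{oblivious} if the whole sequence of outcomes and advice is independent of the forecaster's random draws.
Every fixed sequence is oblivious, however adversarially it was chosen.

\subsection{Exponentially weighted forecasters}

Fix $\eta>0$ and positive initial weights $w_{i,0}$ that sum to one.
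(An expert of weight zero can be deleted.)
The normalized weights and the weighted vote for the label $1$ are
\[
\pi_{i,t}=\frac{w_{i,t}}{\sum_j w_{j,t}},\qquad
A_{1,t}=\sum_i\pi_{i,t-1}f_{i,t}.
\]
In round $t$, the forecaster chooses a sampling probability $q_t\in[0,1]$.
It draws $\hat y_t\sim\Ber(A_{1,t})$ and $Z_t\sim\Ber(q_t)$ with fresh independent randomness, and sets
\[
w_{i,t}=w_{i,t-1}\,e^{-\eta\ell_{i,t}Z_t/q_t}.
\]
If $q_t=0$, the weights stay unchanged.

Let $\Hist_t$ be the $\sigma$-algebra of everything determined before the two draws of round $t$, including $y_t$, the advice and $q_t$.
Given $\Hist_t$, the forecaster errs with probability
\[
a_t=\sum_i\pi_{i,t-1}\ell_{i,t}\in\{A_{1,t},\,1-A_{1,t}\}.
\]

\section{General regret bounds}

We first recall the sampling threshold of \citet{CHE23}.

\begin{definition}\label{def:q}
For $x\in[0,1]$ and $q\in(0,1]$, let
\[
G(x,q)=x+\frac q\eta\ln\bigl(1-x+xe^{-\eta/q}\bigr),
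\]
and let $G(x,0)=x\,\ind{x<1}$, which is the limit as $q\downarrow0$. The threshold is
\[
q^*(x,\eta)=\inf\bigl\{q\in(0,1]:\ G(x,q)\le\eta/8\ \text{ and }\ G(1-x,q)\le\eta/8\bigr\}.
\]
\end{definition}

The main theorem is the following.

\begin{theorem}\label{thm:regret}
Suppose that $q_t\ge q^*(A_{1,t},\eta)$ in every round. In every environment, and for every expert~$i$,
\begin{equation}\label{eq:fixed}
\E[L_n-L_{i,n}]\le-\frac{\ln w_{i,0}}{\eta}+\frac{n\eta}{8}.
\end{equation}
In every oblivious environment,
\begin{equation}\label{eq:min}
\E[L_n]\le\E\Bigl[\min_{i\in[N]}\Bigl(L_{i,n}-\frac{\ln w_{i,0}}{\eta}\Bigr)\Bigr]+\frac{n\eta}{8},
\end{equation}
which for $w_{i,0}=1/N$ reads $\E[R_n]\le(\ln N)/\eta+n\eta/8$.
\end{theorem}

The proof is in Appendix~\ref{app:regret}.
It rests on an identity: when $q_t>0$, the expected regret to expert $i$ in round $t$ equals $G(a_t,q_t)$ plus the expected increase of $(\ln\pi_{i,t})/\eta$.
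All that we need to know about the threshold is contained in the next lemma, proved in Appendix~\ref{app:feasible}.

\begin{lemma}\label{lem:feasible}
The set in Definition~\ref{def:q} contains $1$, and both of its inequalities hold for every $q\in[q^*(x,\eta),1]$.
\end{lemma}

An explicit rule covered by Theorem~\ref{thm:regret} comes from the following bound of \citet{CHE23}, which we derive in Appendix~\ref{app:explicit}.

\begin{lemma}\label{lem:explicit}
For all $x\in[0,1]$ and $\eta>0$, we have $q^*(x,\eta)\le\min\bigl(4x(1-x)+\eta/3,\,1\bigr)$.
\end{lemma}

\citet{CHE23} state \eqref{eq:min} without specifying whether the environment may react to the forecaster.
Their induction uses the same best expert whether or not the first label is requested, which corresponds to the oblivious reading.
The restriction is necessary, because \eqref{eq:min} is false for reactive environments.

\begin{proposition}\label{prop:reactive}
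Let $N=2$, $w_{1,0}=w_{2,0}=1/2$, $n=3m$ and $\eta=\sqrt{8(\ln2)/n}$.
There are a sampling rule with $q_t\ge q^*(A_{1,t},\eta)$ and an environment that reacts only to past predictions for which $\E[R_n]=\Omega(n^{3/4})$ as $m\to\infty$.
\end{proposition}

The example is given in Appendix~\ref{app:reactive}. It plays no part in the other proofs.

\section{Label complexity}\label{sec:labels}

We turn to environments in which one expert stands out.
Let $\F_t$ be generated by the outcomes, advice and query indicators of the first $t$ rounds, and write $\E_t=\E[\,\cdot\mid\F_{t-1}]$.
We assume that there are an expert $i^*$, a gap $\Delta\in(0,1]$ and an integer $\tau^*\ge0$ such that, almost surely,
\begin{equation}\label{eq:gap}
\sum_{j=1}^t\E_j[\ell_{i,j}-\ell_{i^*,j}]\ge t\Delta
\qquad\text{for all } i\ne i^* \text{ and } \tau^*\le t\le n.
\end{equation}
The main text of \citet{CHE23} assumes that each summand is at least $\Delta$, which gives \eqref{eq:gap} with $\tau^*=0$.
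Their appendix allows the best expert to emerge later, as in \eqref{eq:gap}.\footnote{Their display has $\E_t$ inside the sum. We read this as $\E_j$, which is what their martingale argument uses.}

\begin{theorem}\label{thm:labels}
Let $\eta>0$, $w_{i,0}=1/N$ and $q_t=\min\bigl(4A_{1,t}(1-A_{1,t})+\eta/3,\,1\bigr)$, and assume \eqref{eq:gap}. Then
\begin{equation}\label{eq:decay}
\E[q_{t+1}]\le\frac\eta3+4Ne^{-\eta\Delta^2t/12}\qquad\text{for }\tau^*\le t<n.
\end{equation}
Consequently, with $B=\frac{50}{\eta\Delta^2}\ln_+\bigl(\frac{N\ln n}{\eta}\bigr)$, if $n\ge4$ and $\tau^*\le\lceil B\rceil$, then
\begin{equation}\label{eq:labels}
\E[S_n]\le B+3\eta n+1.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:labels}.
The idea is that $q_{t+1}$ exceeds $\eta/3$ by at most four times the normalized weight of the suboptimal experts, and that $\pi_{i,t}\le(w_{i,t}/w_{i^*,t})^\lambda$ for every $\lambda\in[0,1]$.
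In the expectation of this power, the gap contributes a term linear in $\lambda$, while the noise of importance weighting contributes a quadratic one.
For $\lambda=\Delta/6$, the gap dominates.

Inequality \eqref{eq:labels} is the bound of \citet{CHE23}.
We write $\ln_+=\max(\ln,0)$ where they write $\ln$; this matters only for $\eta>N\ln n$, where their right-hand side can be negative.
For $\eta<1/3$, their condition on $\tau^*$ is
\[
\tau^*\le\Bigl\lceil\frac{48}{\eta\Delta^2}\ln\frac{N\ln n}{\eta}+\frac{2}{\eta\Delta}\ln\frac N\eta\Bigr\rceil,
\]
which implies ours. For $\eta\ge1/3$, inequality \eqref{eq:labels} needs no assumption, since $S_n\le n$.

The estimate \eqref{eq:decay} also gives more.
For $c>0$, comparison with an integral shows that $\sum_{t\ge0}\min(1,4Ne^{-ct})\le1+\ln(4eN)/c$.
Since $q_t\le1$, it follows that for all $n$ and $\tau^*$,
\begin{equation}\label{eq:sharper}
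\E[S_n]\le\tau^*+\frac{12\ln(4eN)}{\eta\Delta^2}+\frac{\eta n}{3}+1.
\end{equation}
Here the logarithm involves neither $n$ nor $\eta$.

For comparison, consider the argument of \citet[Thm.~5]{Karimi21}.
If the gap holds in every round, then $\E_t[a_t-\ell_{i^*,t}]\ge\Delta(1-\pi_{i^*,t-1})$.
Together with $q_t\le\eta/3+4(1-\pi_{i^*,t-1})$ and \eqref{eq:fixed}, this gives
\[
\E[S_n]\le\frac4\Delta\Bigl(\frac{\ln N}{\eta}+\frac{n\eta}{8}\Bigr)+\frac{\eta n}{3}.
\]
At $\eta=\sqrt{8(\ln N)/n}$, this has a better dependence on $\Delta$ than \eqref{eq:sharper}.
It does not imply \eqref{eq:labels} for general $\eta$, because of the term $\eta n/(2\Delta)$, and it does not allow the best expert to emerge late.

\section{Discussion and outlook}

The two terms of the rule $4A_{1,t}(1-A_{1,t})+\eta/3$ are the variance term and the range term of Bernstein's bound, and this is why the rule preserves the regret guarantee.
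The label complexity proof uses much less: only that losses lie in $[0,1]$ and that $\eta/3\le q_t\le\eta/3+4(1-\pi_{i^*,t-1})$.
It therefore applies to any bounded loss and any sampling rule with this property.
It does not cover the choice $q_t=q^*(A_{1,t},\eta)$, which has no positive lower bound.
It would be interesting to know how many further labels that choice saves.

\appendix

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\begin{proof}
Fix an expert $i$.
A query in round $t$ multiplies its weight by $e^{-\eta\ell_{i,t}/q_t}$ and the total weight by $1-a_t+a_te^{-\eta/q_t}$.
Hence, when $q_t>0$,
\[
\frac1\eta\ln\frac{\pi_{i,t}}{\pi_{i,t-1}}=\frac{Z_t}{q_t}\bigl(a_t-\ell_{i,t}-G(a_t,q_t)\bigr).
\]
The bracket is bounded and $\Hist_t$-measurable, and $\E[Z_t/q_t\mid\Hist_t]=1$. Therefore
\begin{equation}\label{eq:step}
a_t-\ell_{i,t}\le\frac1\eta\,\E\Bigl[\ln\frac{\pi_{i,t}}{\pi_{i,t-1}}\Bigm|\Hist_t\Bigr]+G(a_t,q_t),
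\end{equation}
in fact with equality.
When $q_t=0$, inequality \eqref{eq:step} reads $a_t-\ell_{i,t}\le a_t\ind{a_t<1}$, which holds because $a_t=1$ forces $\ell_{i,t}=1$.

Since $a_t\in\{A_{1,t},1-A_{1,t}\}$, Lemma~\ref{lem:feasible} gives $G(a_t,q_t)\le\eta/8$.
Taking expectations in \eqref{eq:step} and summing over $t$, we get
\[
\E[L_n-L_{i,n}]\le\frac1\eta\,\E\Bigl[\ln\frac{\pi_{i,n}}{w_{i,0}}\Bigr]+\frac{n\eta}{8},
\]
and \eqref{eq:fixed} follows from $\pi_{i,n}\le1$.
For \eqref{eq:min}, condition on the sequence of outcomes and advice, and apply \eqref{eq:fixed} to that fixed sequence and its minimizing expert.
\end{proof}

\section{Proof of Lemma~\ref{lem:feasible}}\label{app:feasible}

\begin{proof}
Let $\psi(s)=sx+\ln(1-x+xe^{-s})$, so that $G(x,q)=\psi(s)/s$ at $s=\eta/q$.
We have $\psi(0)=\psi'(0)=0$ and
\[
\psi''(s)=p(1-p)\in[0,1/4],\qquad\text{where } p=\frac{xe^{-s}}{1-x+xe^{-s}}.
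\]
The upper bound on $\psi''$ gives $\psi(\eta)\le\eta^2/8$, that is, $G(x,1)\le\eta/8$.
The lower bound shows that $\psi(s)/s$ is nondecreasing, so $G(x,\cdot)$ is nonincreasing.
The same holds for $1-x$.
Thus both inequalities hold at $q=1$ and at every $q\in(q^*,1]$, and by continuity also at $q^*$.
\end{proof}

\section{Proof of Lemma~\ref{lem:explicit}}\label{app:explicit}

\begin{proof}
Put $v=x(1-x)$ and $q=4v+\eta/3$.
By Lemma~\ref{lem:feasible} we may assume that $q<1$.
We may also assume that $v>0$, since $G(0,\cdot)=G(1,\cdot)=0$.
Then $s=\eta/q<3$.
The function $\psi$ above equals $\ln\E[e^{sY}]$, where $Y=x-\xi$ and $\xi\sim\Ber(x)$.
Here $\E[Y]=0$, $\E[Y^2]=v$ and $|Y|\le1$.
Using $\ln u\le u-1$ and $k!\ge2\cdot3^{k-2}$, we find
\[
G(x,q)\le\frac{\E[e^{sY}]-1}{s}\le v\sum_{k\ge2}\frac{s^{k-1}}{k!}\le\frac{vs}{2(1-s/3)}=\frac{v\eta}{2(q-\eta/3)}=\frac\eta8 .
\]
Replacing $x$ by $1-x$ changes neither $v$ nor $q$, so $q^*(x,\eta)\le q$.
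\end{proof}

\section{Proof of Theorem~\ref{thm:labels}}\label{app:labels}

\begin{proof}
Both claims are trivial for $\eta>3$, so assume $\eta\le3$. Then $q_t\ge\eta/3$.
Put $\lambda=\Delta/6$, $c=\eta\Delta^2/12$ and $r_{i,t}=w_{i,t}/w_{i^*,t}$.
One of $A_{1,t+1}$ and $1-A_{1,t+1}$ is the normalized weight of the experts that disagree with $i^*$.
Also, $\pi_{i,t}\le\min(1,r_{i,t})\le r_{i,t}^\lambda$. Hence
\begin{equation}\label{eq:dominate}
q_{t+1}\le\frac\eta3+4\sum_{i\ne i^*}\pi_{i,t}\le\frac\eta3+4\sum_{i\ne i^*}r_{i,t}^\lambda .
\end{equation}

Fix $i\ne i^*$ and let $\mu_t=\E_t[\ell_{i,t}-\ell_{i^*,t}]$.
We have $r_{i,t}^\lambda=r_{i,t-1}^\lambda e^{-X_t}$, where $X_t=\lambda\eta(\ell_{i,t}-\ell_{i^*,t})Z_t/q_t$.
From $\eta/q_t\le3$ and $\E[Z_t\mid\Hist_t]=q_t$, we get
\[
|X_t|\le3\lambda\le1,\qquad \E_t[X_t]=\lambda\eta\mu_t,\qquad \E_t[X_t^2]\le3\lambda^2\eta=c.
\]
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, it follows that $\E_t[e^{-X_t}]\le1-\lambda\eta\mu_t+c\le e^{c-\lambda\eta\mu_t}$.
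As $\mu_t$ is $\F_{t-1}$-measurable, the process
\[
M_t=r_{i,t}^\lambda\exp\Bigl(\lambda\eta\sum_{j=1}^t\mu_j-ct\Bigr)
\]
satisfies $\E_t[M_t]\le M_{t-1}$, so $\E[M_t]\le M_0=1$.
For $t\ge\tau^*$, assumption \eqref{eq:gap} and $\lambda\eta\Delta=2c$ give $M_t\ge r_{i,t}^\lambda e^{ct}$.
Thus $\E[r_{i,t}^\lambda]\le e^{-ct}$, and \eqref{eq:dominate} yields \eqref{eq:decay}.

For \eqref{eq:labels}, we may assume $\eta<1/3$, since $S_n\le n$.
In $\E[S_n]=\sum_{t=0}^{n-1}\E[q_{t+1}]$, the terms with $t<\lceil B\rceil$ contribute at most $B+1$.
Every other term has $t\ge\tau^*$ and $ct\ge4\ln(N/\eta)$, so by \eqref{eq:decay} it is at most $\eta/3+4\eta^4\le3\eta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:reactive}}\label{app:reactive}

The example exploits the variance of importance weighting, in the spirit of the two-phase construction that \citet[Sec.~5]{PL19} use for bandits.

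\begin{proof}
Let $m$ be large.
Take $q_t=\eta$ if $\min(A_{1,t},1-A_{1,t})\le\eta/6$, and $q_t=1$ otherwise.
By Lemma~\ref{lem:explicit}, this rule satisfies $q_t\ge q^*(A_{1,t},\eta)$.

All outcomes are $0$.
In the first phase, which lasts $m$ rounds, only expert~2 errs.
In the second phase only expert~1 errs.
This phase ends with the first of its rounds in which the forecaster is correct, or at time $n$.
Afterwards neither expert errs.
If the second phase has length $T$, then $L_n\ge T-1$, $L_{1,n}=T$ and $L_{2,n}=m$, so
\[
R_n\ge\max(T-m,0)-1.
\]
Let $k=\lceil\sqrt{m/\eta}\,\rceil=\Theta(n^{3/4})$.
It suffices to show that $T\ge m+k$ with probability bounded away from zero.

Write $Z_t=\ind{U_t\le q_t}$ and $\hat y_t=\ind{V_t\le A_{1,t}}$, where all $U_t$ and $V_t$ are independent and uniform on $[0,1]$.
Let $u_t=\ln(w_{1,t}/w_{2,t})$ and $h=\ln(6/\eta-1)$.
At first every label is requested and $u_t=\eta t$, until $u_t\ge h$ at time $b=\lceil h/\eta\rceil=O(\sqrt n\ln n)$.
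From then on, as long as $u_{t-1}\ge h$, we have $q_t=\eta$, and each query changes $u_t$ by $+1$ in the first phase and by $-1$ in the second.

Let $K_1$ and $K_2$ count the rounds with $U_t\le\eta$ in $(b,m]$ and in $(m,2m+k]$, respectively.
These are independent binomial variables.
Their difference has mean $-(b+k)\eta\sim-\sqrt{m\eta}$ and variance asymptotic to $2m\eta$, where $m\eta=\Theta(\sqrt n)$.
By the central limit theorem, $(K_1-K_2)/\sqrt{m\eta}$ converges in law to a normal variable with mean $-1$ and variance $2$.
So the probability of $\{K_1-K_2\ge\ln n\}$ has a positive limit.
The event $\{V_t\le1-1/n\text{ for all }t\in[n]\}$ is independent of this one, and its probability tends to $1/e$.

Suppose that both events occur.
By induction, each round $t\in(m,2m+k]$ belongs to the second phase and has $u_{t-1}\ge h+K_1-K_2\ge h+\ln n$, so that $A_{1,t}\ge1-1/n\ge V_t$ and the forecaster errs.
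Hence $T\ge m+k$.
\end{proof}

\end{document}
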